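# On the contraction principle for best approximation by finite Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Gaussian location mixture becomes easier to approximate by finite mixtures when its means are moved closer together. On the real line and in total variation, it does. A monotone contraction of the mixing distribution never increases the best $m$-component error. An arbitrary $L$-Lipschitz map, $L\ge1$, costs at most a factor $O(L)$ in the number of components and a factor $4$ in the error. For the Hellinger, Kullback–Leibler and $\chi^2$ divergences the answer is no: clipping the means can raise the number of components needed for accuracy $\epsilon$ from two to order $\log\frac1\epsilon$. The answer is also no in the plane. Our main tool is a two-sided bound, valid for every mixing distribution, in terms of an explicit quantization problem. As applications, we identify exactly extremal mixing distributions and determine the approximation rate under a moment constraint, which was left open in [MWY24].

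## 1 Introduction

Write $\phi$ for the density of $N(0,1)$ and $\phi_\theta=\phi(\cdot-\theta)$. A measure $P$ on $\mathbb R$ generates the mixture $f_P=\int\phi_\theta\,dP(\theta)$. Let $\mathcal P_m$ be the set of distributions supported on at most $m$ points. For $d\in\{\mathrm{TV},H^2,\mathrm{KL},\chi^2\}$, Ma, Wu and Yang [MWY24] study
$$
\mathcal E^\star(m,P,d)=\inf_{Q\in\mathcal P_m}d(f_Q,f_P)
$$
and the least number $m^\star(\epsilon,P,d)$ of components that achieves error $\epsilon$. For a family of mixing distributions, both quantities denote the worst case.

Their results show that wider families need more components, and that the four losses behave alike in the worst case over light-tailed families. This suggests a question about individual distributions. Let $T_\#P$ be the law of $T(\theta)$ for $\theta\sim P$.

> If $T$ is a contraction, is $f_{T_\#P}$ at least as easy to approximate as $f_P$?

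In ordinary quantization the corresponding statement is immediate, since one applies $T$ to the codebook. For mixtures and linear $T$, it follows from data processing. For nonlinear $T$, transporting the approximant fails. For example, take $P=\frac12(\delta_{-a}+\delta_a)$, $Q=\delta_0$ and $T(\theta)=\max(\theta,0)$. As $a\to0$, $\mathrm{TV}(f_Q,f_P)$ is of order $a^2$, whereas $\mathrm{TV}(f_{T_\#Q},f_{T_\#P})$ is of order $a$. Good approximation relies on cancellation between moments, which a nonlinear map destroys.

### 1.1 Main results

In total variation, monotone contractions satisfy an exact inequality.

**Theorem 1.** *Let $T:\mathbb R\to\mathbb R$ be monotone and $1$-Lipschitz. For every distribution $P$ and every $m\ge1$,*
$$
\mathcal E^\star(m,T_\#P,\mathrm{TV})\le\mathcal E^\star(m,P,\mathrm{TV}).
$$

Up to constants, the map may also fold and stretch the line.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $T:\mathbb R\to\mathbb R$ be $L$-Lipschitz with $L\ge1$, and let $\epsilon=\mathcal E^\star(m,P,\mathrm{TV})$. For all $n\ge CLm$,*
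$$
\mathcal E^\star(n,T_\#P,\mathrm{TV})\le4\epsilon .
$$
*If $\epsilon\le\frac18$, then also $\mathcal E^\star(n,T_\#P,\chi^2)\le8\epsilon$.*

The linear dependence on $L$ is optimal, because $\mathrm{Unif}[-M,M]$ needs $\Omega(M)$ components [MWY24, Section 4.3]. For $T(\theta)=\theta/\sigma$, Theorem 2 is a converse to data processing. If $P*N(0,1)$ is $\epsilon$-close to a mixture of $m$ unit-variance Gaussians, then for every $\sigma\in(0,1]$, $P*N(0,\sigma^2)$ is $4\epsilon$-close to a mixture of $O(m/\sigma)$ Gaussians of variance $\sigma^2$.

Both theorems fail when total variation is replaced by any of the other three losses.

**Theorem 3.** *There is $c>0$ such that, for all sufficiently small $\epsilon$, there are a distribution $P$ and a clipping map $T(\theta)=\min(\theta,a)$ satisfying*
$$
m^\star(\epsilon,P,d)\le2,\qquad m^\star(\epsilon^{0.99},T_\#P,d)\ge c\log\frac1\epsilon
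$$
*for each $d\in\{H^2,\mathrm{KL},\chi^2\}$.*

Here $P$ and $T_\#P$ live on an interval of length $O(\sqrt{\log(1/\epsilon)})$. By [MWY24, Theorem 1], $O(\log\frac1\epsilon)$ components suffice for every distribution on that interval. Clipping thus turns an almost trivial instance into one of the hardest. Theorem 2 also fails in $\mathbb R^2$ (Proposition 2).

Theorems 2 and 3 rest on a description of the approximation error in terms of distances alone. For a tuple of nodes $X=(x_1,\dots,x_m)$, with repetitions allowed, and a scale $\tau>0$, define
$$
\Gamma_\tau(\theta;X)=\min_{S\subseteq[m]}\frac1{|S|!}\prod_{i\in S}\tau^2(\theta-x_i)^2,
\qquad
\mathcal D_\tau(m,P)=\inf_{X\in\mathbb R^m}\int\Gamma_\tau(\theta;X)\,dP(\theta).
$$
The empty set contributes $1$ to the minimum. Restricting to $|S|\le1$ would give the truncated $k$-means cost. Larger sets account for the cancellation available when several nodes are close to $\theta$.

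**Theorem 4.** *For every distribution $P$ on $\mathbb R$ and every $m\ge1$,*
$$
\tfrac14\,\mathcal D_{1/20}(m,P)\le\mathcal E^\star(m,P,\mathrm{TV})\le\mathcal D_2(m,P).
$$
*If $\mathcal D_2(m,P)\le\frac12$, then also $\mathcal E^\star(m,P,\chi^2)\le2\mathcal D_2(m,P)$.*

To prove Theorem 1, we move $P$ continuously to $T_\#P$. At an optimal approximant, the derivative of the error splits into one term per atom, and each term is nonpositive. The upper bound in Theorem 4 applies Gauss quadrature twice. The lower bound uses one test function that is extremal at all points simultaneously. Theorem 2 then follows from a covering argument that trades the scale $\tau$ against the number of nodes.

### 1.2 Comparison with previous results

The closest work is [MWY24]. Like [GV01, Zha09, WV10], it obtains upper bounds by matching polynomial moments, under assumptions on the support or tails of $P$. Its lower bound by trigonometric moment matrices applies to every $P$ and is shown to be tight for particular test distributions. Subsequent work localizes that lower bound [FBD26] and treats the Fisher divergence [BD26]. We know of no earlier comparison of $\mathcal E^\star$ under nonlinear maps, and no earlier two-sided metric bound valid for every $P$.

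Section 7 sharpens two points of [MWY24]. First, its Gaussian, Laplace and uniform test distributions are exactly extremal in natural shape-constrained classes, for every $m$. Second, let $\mathcal M_\alpha(\beta)$ be the class with $\int|\theta|^\alpha dP\le\beta^\alpha$. Section 5.3 of that paper proves
$$
\frac{1}{m\log(m/\beta)}\Big(\frac\beta m\Big)^\alpha\lesssim_\alpha\mathcal E^\star(m,\mathcal M_\alpha(\beta),\mathrm{TV})\lesssim_\alpha\Big(\frac\beta m\sqrt{\log\frac m\beta}\Big)^\alpha
$$
and leaves the tight rate open. We show that it is $(\beta/m)^\alpha$ for all four losses.

### 1.3 Related work

Our question is modeled on the Kneser–Poulsen problem, which concerns the volume of a union of balls under a contraction of their centers [BC02]. Aishwarya and Li [AL24] proved its analogue for the entropy of Gaussian mixtures. Differentiating along a continuous contraction is a standard device in that literature.

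Zero counting and generalized Gauss quadrature come from the theory of Chebyshev systems [KS66]. The optimality conditions in Section 3 are of the kind known for monosplines and exponential sums [BD82, Bra86]. The first step of Section 4.2 is Markov's classical argument in $L_1$ approximation.

Inequalities between divergences of Gaussian mixtures appear in [JPW23, JG26]. On a fixed compact set, total variation and Hellinger distance agree up to a power $1-o(1)$ [JG26]. This is consistent with Theorem 3, where the support grows as $\epsilon\to0$.

### 1.4 Organization

Section 2 collects the classical tools. Sections 3, 4 and 5 prove Theorems 1, 4 and 2, respectively. Section 6 gives the counterexamples, and Section 7 the applications.

### 1.5 Notations

We use $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $\mathrm{KL}(f,g)=\int f\log(f/g)$ and $\chi^2(f,g)=\int(f-g)^2/g$. These satisfy
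$$
H^2\le2\,\mathrm{TV},\qquad H^2\le\mathrm{KL}\le\chi^2.\tag{1}
$$
Zeros and nodes are counted with multiplicity. Put $[m]=\{1,\dots,m\}$, $I(\theta,r)=[\theta-r,\theta+r]$ and $\log_+=\max(\log,0)$. If $d_1(\theta)\le\dots\le d_m(\theta)$ are the distances from $\theta$ to the nodes, then
$$
V_\tau(\theta;X):=-\log\Gamma_\tau(\theta;X)=\max_{0\le k\le m}\sum_{i\le k}\log\frac{i}{\tau^2d_i(\theta)^2}.\tag{2}
$$
Note that $V_\tau(\theta;X)=V_1(\tau\theta;\tau X)$.

## 2 Preliminaries

### 2.1 Zeros of Gaussian convolutions

For distinct $x_i$, consider the span of the derivatives $\phi_{x_i}^{(j)}$, $0\le j<n_i$, and let $n=\sum n_i$. After division by $\phi$, its elements are real exponential polynomials. Hence it is an *extended Chebyshev space*: a nonzero element has at most $n-1$ real zeros, and Hermite interpolation with $n$ conditions has a unique solution [KS66]. We also need the following form of variation diminishing.

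**Lemma 1.** *Let $\nu$ be a signed measure that is finite or has a bounded density. Let $q$ be a monic polynomial of degree $k$ with only real roots, such that the measure $q\nu$ is nonnegative and nonzero. Then $f_\nu$ has at most $k$ real zeros. If it has exactly $k$, it is positive to the right of all of them.*

*Proof.* The function $E(u)=f_\nu(u)/\phi(u)=\int e^{u\theta-\theta^2/2}d\nu(\theta)$ satisfies $q(\partial)E>0$. We prove the conclusion for every real-analytic $E$ with this property, by induction on $k$. The case $k=0$ is trivial.

Let $a$ be a root of $q$, and put $E_1=(\partial-a)E=e^{au}(e^{-au}E)'$. If $E$ has $N$ zeros in $(-\infty,z]$, Rolle's theorem gives $N-1$ zeros of $E_1$ there. Thus $N\le k$. If $N=k$ and $z$ is the largest zero, then $E_1>0$ on $(z,\infty)$ by induction. Hence $E>0$ on $(z,\infty)$. ∎

### 2.2 Gauss quadrature

We use the Markov–Krein quadrature theorem [KS66, Chapter II, §§2–3]. Suppose $2k$ continuous functions form a Chebyshev system on $[a,b]$, and $\nu$ is a finite positive measure on $[a,b]$ with more than $k$ support points in $(a,b)$. Then some positive measure with $k$ atoms gives these functions the same integrals as $\nu$.

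**Lemma 2.** *Let $\nu$ be a finite positive measure with compact support, and let $y_1<\dots<y_k$. There is a positive measure $\mu$, supported on at most $k$ points, such that $f_\mu\le f_\nu$ on $\mathbb R$, with equality at every $y_j$.*

*Proof.* If $\nu$ is supported on at most $k$ points, take $\mu=\nu$. Otherwise apply the quadrature theorem to $\{\phi_{y_j},\phi_{y_j}'\}_{j\le k}$. It gives a measure $\mu$ with atoms $z_1,\dots,z_k$ such that $f_\nu-f_\mu$ and its derivative vanish at each $y_j$.

Apply Lemma 1 to $\nu-\mu$ with $q(\theta)=\prod(\theta-z_i)^2$. The zeros at the $y_j$ are exactly double, there are no others, and the function is positive on the far right. It is therefore nonnegative. ∎

### 2.3 Deconvolution of entire functions

**Lemma 3.** *Let $F$ be entire on $\mathbb C^\ell$ and real on $\mathbb R^\ell$, with $|F(z)|\le Be^{\|z\|^2/8}$. On $\mathbb R^\ell$, the function $h(z)=F(z)e^{-\sum_jz_j^2/4}$ is the convolution of the standard Gaussian density with a real function $g$ satisfying $\|g\|_\infty\le2^\ell B$.*

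*Proof.* Let $Z,Z'$ be independent standard Gaussian vectors, and set $g(u)=\mathbb E\,h(u+iZ)$. This is real by symmetry. Since $|h(u+iy)|\le Be^{3\|y\|^2/8}$, we have $|g|\le2^\ell B$. The law of $Z'+iZ$ is invariant under multiplication by $e^{it}$. The mean value property therefore gives $\mathbb E\,g(\theta+Z')=\mathbb E\,h(\theta+Z'+iZ)=h(\theta)$. ∎

## 3 Monotone contractions via the first variation

The next lemma is the infinitesimal form of Theorem 1.

**Lemma 4.** *Let $P\notin\mathcal P_m$ have compact support. Then some $Q\in\mathcal P_m$ attains $\mathcal E^\star(m,P,\mathrm{TV})$. For every continuous nonincreasing $v:\mathbb R\to\mathbb R$,*
$$
\frac{d}{d\eta}\Big|_{\eta=0}\big\|f_{(\mathrm{id}+\eta v)_\#P}-f_Q\big\|_1\le0 .
$$

*Proof.* **Existence.** Write the error as $\int(f_P-f_Q)_+$. Along a minimizing sequence, we may assume that the weights converge and the atoms converge in $[-\infty,\infty]$. The mixtures then converge pointwise to $f_{Q_0}$, where $Q_0$ has mass at most one and at most $m$ atoms. By dominated convergence, $\int(f_P-f_{Q_0})_+$ equals the infimum. Put the missing mass at an atom of $Q_0$, or at $0$ if $Q_0=0$. This does not increase the integral.

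**Optimality conditions.** Let $x_1<\dots<x_k$ be the atoms of a minimizer $Q$. Set
$$
e=f_P-f_Q,\qquad s=\operatorname{sgn}e,\qquad\Psi=\phi*s .
$$
By Lemma 1 with $q(\theta)=\prod(\theta-x_i)^2$, the function $e$ has at most $2k$ zeros. In particular $e\ne0$ almost everywhere. So along any $L_1$-differentiable curve through $e$ with velocity $\dot e$, the $L_1$ norm has derivative $\int s\,\dot e$.

Varying the atoms of $Q$, and moving mass between them, gives a constant $c$ with
$$
\Psi(x_i)=c,\qquad\Psi'(x_i)=0\qquad(i\le k).\tag{3}
$$
Since $\int e=0$, the function $s$ takes both signs, and so $|c|<1$. Thus $s-c$ has the same sign as $e$ almost everywhere.

By (3), $\Psi-c=\phi*(s-c)$ has at least $2k$ zeros. Lemma 1 then forces $e$ to change sign at least $2k$ times. Hence $e$ has exactly $2k$ simple zeros $u_1<\dots<u_{2k}$, and $e>0$ to their right. Apply Lemma 1 to $s-c$ with $q(u)=\prod(u-u_j)$. It shows that $\Psi-c$ is nonnegative and has exactly double zeros at the $x_i$. Therefore
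$$
\Psi''(x_i)>0\qquad(i\le k).\tag{4}
$$

**The sign of the derivative.** Let $\mathcal H=\operatorname{span}\{\phi_{u_1},\dots,\phi_{u_{2k}}\}$. Since $e(u_j)=0$,
$$
\int h\,dP=\int h\,dQ\qquad(h\in\mathcal H).\tag{5}
$$
Define $h_i\in\mathcal H$ by $h_i(x_j)=0$ and $h_i'(x_j)=\mathbf 1\{i=j\}$ for all $j\le k$. These conditions prescribe $2k-1$ zeros, so $h_i$ has no others. Consequently $(\theta-x_i)h_i(\theta)\ge0$ for all $\theta$. Moreover, $\int h_i\,dP=0$ by (5).

The function $\Psi'=2\sum_j(-1)^j\phi_{u_j}$ lies in $\mathcal H$ and vanishes at every $x_i$. Uniqueness of Hermite interpolation gives $\Psi'=\sum_i\Psi''(x_i)h_i$. The derivative in the lemma is therefore
$$
\int\Psi'v\,dP=\sum_{i=1}^k\Psi''(x_i)\int h_i(\theta)\big(v(\theta)-v(x_i)\big)\,dP(\theta).
$$
Every integrand on the right is nonpositive, and (4) completes the proof. ∎

*Proof of Theorem 1.* By reflection, assume that $T$ is nondecreasing. Both sides of the inequality are $1$-Lipschitz in $P$ with respect to total variation, so we may assume that $P$ has compact support. We may also assume $P\notin\mathcal P_m$, since otherwise both sides vanish.

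For $t\in[0,1]$, put
$$
T_t=(1-t)\,\mathrm{id}+tT,\qquad P_t=(T_t)_\#P,\qquad\psi(t)=\mathcal E^\star(m,P_t,\mathrm{TV}).
$$
The function $\psi$ is continuous. For $t<1$, the map $T_t$ is an increasing homeomorphism of $\mathbb R$. Thus $P_t\notin\mathcal P_m$, and
$$
P_{t+\eta}=(\mathrm{id}+\eta v_t)_\#P_t,\qquad v_t=(T-\mathrm{id})\circ T_t^{-1}.
$$
Because $T$ is $1$-Lipschitz, $v_t$ is nonincreasing.

Use the optimal approximant of $P_t$ as a competitor for $P_{t+\eta}$. By Lemma 4, the upper right Dini derivative of $\psi$ is nonpositive at every $t\in[0,1)$. Hence $\psi(1)\le\psi(0)$. ∎

## 4 Reduction to a quantization problem

### 4.1 Achievability via Gauss quadrature

*Proof of the upper bounds in Theorem 4.* We may assume $\mathcal D_2(m,P)<1$. Fix $\delta\in(\mathcal D_2(m,P),1)$. Since $\Gamma_2$ is bounded and continuous in the nodes, there are distinct nodes $X$ with $\int\Gamma_2(\theta;X)\,dP<\delta$.

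Let $\nu_n$ and $P_n$ be the restrictions of Lebesgue measure and of $P$ to $[-n,n]$. Apply Lemma 2 to $\nu_n$ and the points $X$, obtaining a measure $\mu$. The function $G=f_{\nu_n}-f_\mu$ takes values in $[0,1]$ and vanishes to second order at each node. It is entire, and
$$
|G(x+iy)|\le e^{y^2/2}\big(f_{\nu_n}(x)+f_\mu(x)\big)\le2e^{y^2/2}.
$$
Cauchy's estimate on a circle of radius $\sqrt{2k}$ gives, for real $\xi$ and $k\ge1$,
$$
\frac{|G^{(2k)}(\xi)|}{(2k)!}\le2\Big(\frac e{2k}\Big)^k\le\frac{4^k}{k!}.
$$
The remainder formula for Hermite interpolation, applied to each subset of the nodes, now yields $G\le\Gamma_2(\cdot;X)$.

Apply Lemma 2 again, this time to $P_n$ and the atoms of $\mu$. We obtain $Q_0$, with at most $m$ atoms, such that $e=f_{P_n}-f_{Q_0}$ is nonnegative and vanishes on the support of $\mu$. By symmetry of the Gaussian kernel,
$$
\int_{-n}^ne=\int e\,d(\nu_n-\mu)=\int G\,d(P_n-Q_0)\le\int\Gamma_2(\theta;X)\,dP(\theta).
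$$
Since $\int_{-n}^nf_{P_n}\to1$, the mass of $Q_0$ exceeds $1-\delta$ for large $n$. Its normalization $Q\in\mathcal P_m$ then satisfies $(1-\delta)f_Q\le f_P$. Hence
$$
\mathrm{TV}(f_Q,f_P)\le\delta,\qquad\chi^2(f_Q,f_P)=\int\frac{f_Q^2}{f_P}-1\le\frac\delta{1-\delta}.
$$
Let $\delta\downarrow\mathcal D_2(m,P)$. ∎

### 4.2 Converse via an extremal test function

The lower bound in Theorem 4 follows at once from the next proposition. We allow unnormalized measures for use in Section 6.

**Proposition 1.** *Let $X$ consist of $m$ distinct nodes. Let $P$ and $Q$ be finite positive measures, with $Q$ supported in $X$. Then*
$$
\|f_P-f_Q\|_1\ge\frac12\int\Gamma_{1/20}(\theta;X)\,dP(\theta).
$$

*Proof.* **The test function.** Let $\mathcal S=\operatorname{span}\{\phi_{x_i},\phi'_{x_i}:i\le m\}$. The Hobby–Rice theorem [HR65] states that any $n$ integrable functions on an interval are orthogonal to some $\pm1$-valued step function with at most $n$ jumps. Choose such a function $s$ orthogonal to $\mathcal S$, with $s=1$ on the far right.

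The function $\Psi=\phi*s$ vanishes to second order at every node. By Lemma 1, $s$ has exactly $2m$ jumps and $\Psi\ge0$. Also,
$$
\|f_P-f_Q\|_1\ge\int s\,(f_P-f_Q)=\int\Psi\,dP.\tag{6}
$$

Fix $\theta\notin X$. Subtract from $\phi_\theta$ the element of $\mathcal S$ that interpolates it at the jumps of $s$, and call the difference $R$. This is a nonzero element of an extended Chebyshev space of dimension $2m+1$. So its zeros are exactly the jumps of $s$, and they are simple. It follows that $\|R\|_1=|\int sR|=\Psi(\theta)$. Thus every bounded $g$ orthogonal to $\mathcal S$ satisfies
$$
|(\phi*g)(\theta)|=\Big|\int gR\Big|\le\|g\|_\infty\Psi(\theta).\tag{7}
$$
By (6), it suffices to prove $\Psi(\theta)\ge\frac12\Gamma_{1/20}(\theta;X)$. By (7), we may use a different $g$ for each $\theta$.

**A canonical product.** Translate so that $\theta=0$, and order the nodes so that $|x_i|=d_i$. Let $k\in\{0,\dots,m\}$ minimize $\prod_{i\le k}d_i^2/(64i)$. Minimality gives
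$$
d_i^2\le64k\quad(i\le k),\qquad\prod_{k<i\le j}d_i^2\ge\prod_{k<i\le j}64i\quad(k<j\le m).\tag{8}
$$
Define
$$
F(z)=\prod_{i\le k}\Big(1-\frac z{x_i}\Big)^2\prod_{i>k}\Big(1-\frac{z^4}{x_i^4}\Big)^2,
\qquad B=\frac{400^k\,k!}{\prod_{i\le k}d_i^2}.
$$
Let $r=|z|$. If $k\ge1$, the modulus of the first product is at most
$$
\frac{(128k+2r^2)^k}{\prod_{i\le k}d_i^2}\le\frac{(128k)^k\,e^{r^2/64}}{\prod_{i\le k}d_i^2}\le Be^{r^2/64},
$$
because $k^k\le e^kk!$ and $128e<400$. The final bound also holds for $k=0$.

For the second product we use the weak majorization inequality [MOA11]. If $(a_i)$ and $(b_i)$ are nonincreasing and each partial sum of $(a_i)$ is at most that of $(b_i)$, then $\sum\varphi(a_i)\le\sum\varphi(b_i)$ for convex nondecreasing $\varphi$. By (8), this applies to $a_i=-\log d_i^2$ and $b_i=-\log(64i)$, $i>k$, with $\varphi(t)=\log(1+r^4e^{2t})$. Hence
$$
\prod_{i>k}\Big(1+\frac{r^4}{d_i^4}\Big)\le\prod_{i=1}^\infty\Big(1+\frac{r^4}{(64i)^2}\Big)=\frac{\sinh(\pi r^2/64)}{\pi r^2/64}\le e^{\pi r^2/64}.
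$$
Since $1+2\pi<8$, we conclude that $|F(z)|\le Be^{|z|^2/8}$.

Lemma 3 provides $g$ with $\|g\|_\infty\le2B$ and $(\phi*g)(z)=F(z)e^{-z^2/4}$. This function equals $1$ at the origin. It vanishes to second order at every node, so $g$ is orthogonal to $\mathcal S$. By (7),
$$
\Psi(0)\ge\frac1{2B}=\frac1{2\,k!}\prod_{i\le k}\Big(\frac{d_i}{20}\Big)^2\ge\frac12\Gamma_{1/20}(0;X).\qquad∎
$$

## 5 Lipschitz maps via covering

The two sides of Theorem 4 use different scales $\tau$. We show that multiplying the scale by $\lambda$ can be offset by multiplying the number of nodes by $O(\lambda)$. The first step bounds the total accuracy that $m$ nodes can provide.

**Lemma 5.** *For every $X\in\mathbb R^m$ and $\tau>0$,*
$$
\int_{\mathbb R}\sqrt{V_\tau(\theta;X)}\,d\theta\le\frac{10m}\tau .
$$

*Proof.* By scaling, take $\tau=1$, and write $V=V_1(\cdot;X)$. Let $K(\theta)$ be the largest $k\in[m]$ with $d_k(\theta)\le\sqrt k$, or $0$ if there is none. For $\theta\notin X$, the last summand of a nonempty maximizing sum in (2) is nonnegative. So the maximum is attained at some $k\le K(\theta)$.

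Choose points greedily. Let $\theta_l$ maximize $K$ outside $\bigcup_{j<l}I(\theta_j,2r_j)$, set $r_l=\sqrt{K(\theta_l)}$, and stop when the maximum is zero. The radii are nonincreasing, so the intervals $I(\theta_l,r_l)$ are disjoint. Each contains at least $r_l^2$ nodes. Thus the process stops, and $\sum_lr_l^2\le m$.

Let $E_l=I(\theta_l,2r_l)\setminus\bigcup_{j<l}I(\theta_j,2r_j)$. Then $K\le r_l^2$ on $E_l$, and $V=0$ outside $\bigcup_lE_l$.

Fix $l$, put $r=r_l$, and cut $I(\theta_l,2r)$ into eight intervals of length $r/2$. Suppose one of them, $J$, contains a point $\theta'\in E_l$. The interval $I(\theta',r)$ contains at most $r^2$ nodes, since otherwise $K(\theta')>r^2$. It also contains every node within $r/2$ of $J$. For $\theta\in(J\cap E_l)\setminus X$, therefore,
$$
V(\theta)\le r^2\log4+2\sum_{x_i\in I(\theta',r)}\log_+\frac{r/2}{|\theta-x_i|}.
$$
Each logarithm in the sum has integral $r$ over $\mathbb R$, so $\int_{J\cap E_l}V\le3r^3$. By Cauchy–Schwarz, $\int_{J\cap E_l}\sqrt V\le\sqrt{3/2}\,r^2$. Summing over $J$ and $l$ gives at most $8\sqrt{3/2}\,m\le10m$. ∎

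**Lemma 6.** *Let $X\in\mathbb R^m$, $\tau>0$ and $\lambda\ge1$. There is a tuple $Y$ of at most $2000\lambda m$ nodes such that*
$$
\Gamma_{\lambda\tau}(\theta;Y)\le\Gamma_\tau(\theta;X)\qquad\text{for all }\theta\in\mathbb R .
$$

*Proof.* Again take $\tau=1$. The tuple $Y$ will contain $X$, so we need only treat the set $U=\{\theta\notin X:V_1(\theta;X)>0\}$.

For any tuple $Y$, put $N_Y(\theta,\rho)=\sum_i\log_+(\rho/|\theta-y_i|)$. Select the nodes within distance $\rho$ of $\theta$, and use $k!\ge t^ke^{-t}$ with $t=\lambda^2\rho^2$. This gives
$$
V_\lambda(\theta;Y)\ge2N_Y(\theta,\rho)-\lambda^2\rho^2.\tag{9}
$$

**A local radius.** Let $V(\theta,\rho)$ be the right side of (2) for the nodes $X$, with $\tau=1$ and each $d_i(\theta)$ replaced by $\max(d_i(\theta),\rho)$. It is continuous in $\rho>0$ and vanishes at $\rho=\sqrt m$. For $\theta\in U$, let $\rho=\rho(\theta)\le\sqrt m$ be the smallest $\rho\ge1/\lambda$ with $V(\theta,\rho)\le\lambda^2\rho^2$. Then
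$$
V_1(\theta;X)\le V(\theta,\rho)+2N_X(\theta,\rho)\le\lambda^2\rho^2+2N_X(\theta,\rho).\tag{10}
$$
We claim that
$$
V_{1/6}(t;X)\ge\lambda^2\rho^2\qquad\text{for all }t\in I(\theta,\rho).\tag{11}
$$
If $\rho>1/\lambda$, then $V(\theta,\rho)=\lambda^2\rho^2$, and (11) follows from $|t-x_i|\le2\max(|\theta-x_i|,\rho)$.

If $\rho=1/\lambda$, use $\theta\in U$ to find $k\ge1$ with $d_k(\theta)\le\sqrt k$. Since $\rho\le1$, we have $d_k(t)\le2\sqrt k$. Hence
$$
V_{1/6}(t;X)\ge\log\frac{k!}{(k/9)^k}\ge k\log\frac9e\ge1=\lambda^2\rho^2 .
$$

**Adding nodes.** Vitali's covering lemma gives disjoint intervals $I(\theta_j,\rho_j)$, with $\theta_j\in U$ and $\rho_j=\rho(\theta_j)$, such that each $\theta\in U$ has an index $j$ satisfying
$$
I(\theta,\rho(\theta))\subseteq I(\theta_j,5\rho_j),\qquad\rho(\theta)\le2\rho_j.\tag{12}
$$
By (11) and Lemma 5, $\sum_j2\lambda\rho_j^2\le60m$.

Form $Y$ by adding to $X$, for each $j$, a grid of spacing $1/(6\lambda^2\rho_j)$ in $I(\theta_j,5\rho_j)$. Since $\lambda\rho_j\ge1$, the number of nodes is at most
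$$
m+61\sum_j\lambda^2\rho_j^2\le m+1830\lambda m\le2000\lambda m .
$$
Take $\theta\in U$ and $\rho=\rho(\theta)$. By (12), $I(\theta,\rho/3)$ contains at least $\lfloor2\lambda^2\rho^2\rfloor\ge\lambda^2\rho^2$ new nodes. Each contributes at least $\log3>1$ to $N_Y(\theta,\rho)$. Now (9) and (10) give
$$
V_\lambda(\theta;Y)\ge2N_X(\theta,\rho)+\lambda^2\rho^2\ge V_1(\theta;X).\qquad∎
$$

*Proof of Theorem 2.* Since $T$ is $L$-Lipschitz,
$$
\Gamma_{1/(20L)}\big(T(\theta);T(X)\big)\le\Gamma_{1/20}(\theta;X).
$$
Apply Lemma 6 with $\lambda=40L$. For $n\ge80000Lm$, we obtain
$$
\mathcal D_2(n,T_\#P)\le\mathcal D_{1/(20L)}(m,T_\#P)\le\mathcal D_{1/20}(m,P)\le4\epsilon .
$$
The last step is the lower bound in Theorem 4. Its two upper bounds finish the proof. ∎

## 6 Counterexamples

### 6.1 Hellinger, Kullback–Leibler and $\chi^2$ divergences

These losses penalize a small discrepancy most where the density is low. In our example, a light, distant atom raises the density in the region that dominates the error. Clipping moves that atom away from the region.

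*Proof of Theorem 3.* Define $a$ by $\epsilon=4e^{-65a^2/32}$, and let $\eta=e^{-3a^2/2}$ and $R=\mathrm{Unif}[0,a]$. Set
$$
P=(1-2\eta)\delta_0+\eta R+\eta\delta_{2a},\qquad P'=T_\#P=(1-2\eta)\delta_0+\eta R+\eta\delta_a .
$$
By (1), it suffices to prove the first assertion for $\chi^2$ and the second for $H^2$.

**Two components suffice for $P$.** For large $a$,
$$
f_P(u)\ge\tfrac12\,\phi(u)^{7/8}\big(\eta\phi_{2a}(u)\big)^{1/8}=\tfrac12\,\phi(u)\,e^{au/4-7a^2/16}.
$$
Using $\phi_\theta^2/\phi=e^{\theta^2}\phi_{2\theta}$, we find for $\theta\in[0,a]$ that
$$
\int\frac{\phi_\theta^2}{f_P}\le2\exp\Big(\theta^2-\frac{a\theta}2+\frac{15a^2}{32}\Big)\le2e^{31a^2/32}.
$$
Take $Q=(1-\eta)\delta_0+\eta\delta_{2a}$. Then $f_P-f_Q=\eta(f_R-\phi)$, and Jensen's inequality gives
$$
\chi^2(f_Q,f_P)\le\eta^2\int\frac{f_R^2+\phi^2}{f_P}\le4\eta^2e^{31a^2/32}=\epsilon .
$$

**A weighted $L_1$ bound for $P'$.** Now let $Q\in\mathcal P_m$ be arbitrary, and write $H=H(f_Q,f_{P'})$. Put $\delta=2^{-10}$, $A=1/(2\delta)$ and $\gamma=\sqrt{1+A}$. With $s=u-2a$, define
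$$
W(u)=\exp\big(a^2+as-As^2/2\big).
$$
We have $f_{P'}(u)\le3\phi(u)e^{a\max(s,0)}$ and $W(u)^2\phi(u)=\phi(s)e^{-As^2}$. Therefore
$$
\int W^2f_{P'}\le3e^{\delta a^2/2},\qquad\sup W=e^{(1+\delta)a^2}.
$$
Apply Cauchy–Schwarz to the pointwise bound $|f-g|\le2\sqrt f\,|\sqrt f-\sqrt g|+(\sqrt f-\sqrt g)^2$. If $H\le e^{-a^2}$, this gives
$$
\int W|f_{P'}-f_Q|\le5e^{\delta a^2}H.\tag{13}
$$

**Many components are needed for $P'$.** With $t=a-\theta$, completing the square gives
$$
W(u)\phi_\theta(u)=\omega(\theta)\,\phi\Big(\gamma s+\frac t\gamma\Big),\qquad
\omega(\theta)=\exp\Big(\frac{a^2}2-at-\frac{(1-\gamma^{-2})t^2}2\Big).
$$
Let $\tilde P$ and $\tilde Q$ be the images of the measures $\omega P'$ and $\omega Q$ under $\theta\mapsto(\theta-a)/\gamma$. Then
$$
\int W|f_{P'}-f_Q|=\gamma^{-1}\|f_{\tilde P}-f_{\tilde Q}\|_1 .
$$
On $J=[-\delta a/\gamma,0]$, the measure $\tilde P$ dominates $\gamma a^{-1}e^{-(1+2\delta)a^2}$ times Lebesgue measure.

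Let $X$ be a set of $m$ nodes supporting $\tilde Q$. By Lemma 5 and Markov's inequality, $V_{1/20}(\cdot;X)\le(400m/|J|)^2$ on at least half of $J$. Proposition 1 now yields
$$
\int W|f_{P'}-f_Q|\ge\frac\delta{4\gamma}\exp\Big(-(1+2\delta)a^2-\Big(\frac{400\gamma m}{\delta a}\Big)^2\Big).\tag{14}
$$
If $m\le\delta^{3/2}a^2/(400\gamma)$, the squared term is at most $\delta a^2$. Then (13) and (14) give
$$
H^2\ge\Big(\frac\delta{20\gamma}\Big)^2e^{-(2+1/128)a^2}.
$$
This bound also holds trivially when $H>e^{-a^2}$. Since $2+\frac1{128}<0.99\cdot\frac{65}{32}$, it exceeds $\epsilon^{0.99}$ for large $a$. Finally, $a^2\asymp\log\frac1\epsilon$. ∎

### 6.2 Multiple dimensions

In $\mathbb R^2$, with standard Gaussian components, bending a segment can force a quadratic increase in the number of components.

**Proposition 2.** *Let $k\ge2$ and $n=k(k+1)/2-1$. The ratio*
$$
\mathcal E^\star(n,T_\#P,\mathrm{TV})\big/\mathcal E^\star(k,P,\mathrm{TV})
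$$
*is unbounded over distributions $P$ on $\mathbb R^2$ and $1$-Lipschitz maps $T:\mathbb R^2\to\mathbb R^2$.*

*Proof.* For $\delta\in(0,1]$, take $P=\mathrm{Unif}[0,\delta]\otimes\delta_0$ and $T(\theta_1,\theta_2)=\delta\,\zeta(\theta_1/\delta)$, where $\zeta(t)=\frac12(t,\sin t)$. Theorem 4, with all nodes at the origin, gives $\mathcal E^\star(k,P,\mathrm{TV})\le(2\delta)^{2k}$.

For the lower bound we use the classical dimension count for cubature rules [Str71]. Given $Q$ with at most $n$ atoms, there is a real polynomial $q$ of degree at most $k-1$, with unit coefficient norm, such that $q(\cdot/\delta)$ vanishes at the atoms. Since the sine function is transcendental, compactness gives $\int_0^1q(\zeta(t))^2dt\ge c_k>0$ for all such $q$.

Apply Lemma 3 to $F(z)=q(z/\delta)^2$, with $B=C_k\delta^{-(2k-2)}$. The resulting $h$ has $\int h\,dQ=0$ and $\int h\,dT_\#P\ge e^{-1}c_k$. Hence $\mathcal E^\star(n,T_\#P,\mathrm{TV})\gtrsim_k\delta^{2k-2}$. Let $\delta\to0$. ∎

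## 7 Applications and extensions

### 7.1 Exactly extremal mixing distributions

**Corollary 1.** *Let $P$ have density $p$, and let $m\ge1$.*

1. *If $p(\theta)e^{\theta^2/(2\sigma^2)}$ is log-concave, then $\mathcal E^\star(m,P,\mathrm{TV})\le\mathcal E^\star(m,N(0,\sigma^2),\mathrm{TV})$.*
2. *If $p$ is log-concave and at least $1/(2\lambda)$ at its median, then $\mathcal E^\star(m,P,\mathrm{TV})\le\mathcal E^\star(m,\mathrm{Laplace}(\lambda),\mathrm{TV})$. Here the Laplace density is $e^{-|\theta|/\lambda}/(2\lambda)$.*
3. *If $p\le1/(2M)$, then $\mathcal E^\star(m,P,\mathrm{TV})\ge\mathcal E^\star(m,\mathrm{Unif}[-M,M],\mathrm{TV})$.*

Each reference distribution satisfies the corresponding hypothesis, so all three bounds are attained.

*Proof.* In each case we exhibit a monotone contraction and apply Theorem 1. Let $F$ be the distribution function of $P$.

In case 1, Caffarelli's theorem [Caf00] states that the increasing map transporting $N(0,\sigma^2)$ to $P$ is $1$-Lipschitz.

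In case 2, the function $p\circ F^{-1}$ is concave on $(0,1)$, because its derivative $(\log p)'\circ F^{-1}$ is nonincreasing (see [Bob96]). Hence $p(F^{-1}(t))\ge\min(t,1-t)/\lambda$. The right side is the corresponding function for the Laplace law. So the increasing map from that law to $P$ has derivative at most one.

In case 3, the contraction $2MF-M$ sends $P$ to $\mathrm{Unif}[-M,M]$. ∎

### 7.2 The rate under a moment constraint

**Corollary 2.** *For each $\alpha>0$ there is $C_\alpha$ such that, whenever $\beta\ge1$ and $m\ge C_\alpha\beta$,*
$$
\mathcal E^\star(m,\mathcal M_\alpha(\beta),d)\asymp_\alpha\Big(\frac\beta m\Big)^\alpha,\qquad d\in\{\mathrm{TV},H^2,\mathrm{KL},\chi^2\}.
$$

*Proof.* **Upper bound.** Let $X$ consist of $k=\lceil\alpha/2\rceil$ copies of the origin. Then
$$
\Gamma_\tau(\theta;X)\le\min(1,|\tau\theta|^{2k})\le|\tau\theta|^\alpha .
$$
Apply Lemma 6 with $\lambda=m/(2000k)\ge1$ and $\tau=2/\lambda$. For every $P\in\mathcal M_\alpha(\beta)$, it gives $\mathcal D_2(m,P)\le(4000k\beta/m)^\alpha$. This is at most $\frac12$ for large $C_\alpha$, so Theorem 4 and (1) give all four upper bounds.

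**Lower bound.** By (1), it suffices to treat $H^2$. Put $t=20m$ and $w=(\beta/(2t))^\alpha$, and take
$$
P=(1-w)\delta_0+w\,\mathrm{Unif}[t,2t]\in\mathcal M_\alpha(\beta).
$$
Since $w\ge(2t)^{-\alpha}$, for large $C_\alpha$ we have $0.9w/t\le f_P\le1.1w/t$ on $[t+2,2t-2]$. Write $\Delta f(u)=f(u-1)+f(u+1)-4f(u)$. Then $\Delta f_P\le-w/t$ on $[t+3,2t-3]$.

On the other hand, $\Delta\phi(y)=(2e^{-1/2}\cosh y-4)\phi(y)\ge0$ for $|y|\ge2$. So for any $Q\in\mathcal P_m$, we have $\Delta f_Q\ge0$ outside a set of measure $4m$.

Thus $\Delta(f_Q-f_P)(u)\ge w/t$ on a subset of $[t+3,2t-3]$ of measure at least $t-6-4m\ge t/2$. For each such $u$, one of the points $u-1,u,u+1$ has $|f_Q-f_P|\ge w/(6t)$. At that point $(\sqrt{f_Q}-\sqrt{f_P})^2\gtrsim w/t$. Integrating gives $H^2(f_Q,f_P)\gtrsim w$. ∎

### 7.3 Non-monotone contractions

For a contraction of the line that is not monotone, we have proved the principle only with the constants of Theorem 2, which we have not optimized. We do not know whether the exact inequality of Theorem 1 extends to this case.
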